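# Optimal Landings with Semi-continuous Inputs Can Switch Quadratically Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds on the number of switches in the solutions produced by lossless convexification when at most $K$ of $M$ semi-continuous inputs may be active. The plant is a point mass in uniform gravity, with no running state cost. For planar minimum-fuel landing in any glide slope cone or vertical corridor, and $8\le K\le M/3$, we construct instances whose unique solution has at least $MK/216$ switches. The relaxation is lossless and the state constraint is touched only finitely often. For a corridor and fixed-direction thrusters this order is sharp: nondegenerate solutions with finitely many wall contacts and no early ground contact have at most $16MK$ switches. Without contacts, the nondegenerate worst case for such thrusters is the complexity of the $K$-level of $M$ lines, up to an additive $M$. In three dimensions, a minimum-time example with four inputs and a glide slope cone switches infinitely often.

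## 1. Introduction

We study how often an optimal control with semi-continuous input norms must turn its inputs on and off.

**Definition 1.** The *active set* at time $t$ is $\{i:u_i(t)\ne0\}$. A *switch* is a time at which this set changes, disregarding sets of measure zero.

Malyuta and Açıkmeşe (2019) showed that such problems can be solved by a convex relaxation, and that the solution activates at most $K$ inputs, namely those with the largest positive gains. They extended Malyuta et al. (2019) in several ways, including a fuel cost, unequal norm bounds, and state constraints that are active at discrete times. Neither paper bounds the number of switches. This number limits how coarse a time grid can be if it is to reproduce the optimal schedule.

Classical results suggest a constant number of switches per input. Feldbaum's theorem gives this for time-optimal control of a fixed plant with real eigenvalues and independent inputs. A single landing engine follows a max-min-max profile (Lawden, 1963). Leparoux et al. (2022) proved that, singular arcs aside, this profile survives glide slope and pointing constraints. More recently, Inci and Boyacioglu (2026) gave constant bounds per axis for one-orbit rendezvous, and Dalin et al. (2026) studied growth with the horizon for oscillatory plants. Discrete-time lossless convexification theory bounds a different quantity, the number of infeasible grid nodes (Luo et al., 2024). We know of no earlier superlinear lower bound in $M$ for this problem.

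Our main contribution is to show that no constant bound per input holds, even for the planar double integrator. Unequal norm bounds already make the count superlinear, but without contacts it remains $O(M^{3/2})$ for nondegenerate solutions. A fuel cost and isolated state constraint contacts raise it to order $M^2$. We prove a matching upper bound for nondegenerate landings with fixed-direction thrusters in a corridor.

Section 2 defines the problem and Section 3 states the results. Section 4 gives an optimality certificate, which Section 5 uses to prove the planar results. Section 6 presents the three-dimensional example. Sections 7 and 8 list open questions and conclude.

*Notation:* sets are calligraphic, $\|\cdot\|$ is the Euclidean norm and $x_+=\max\{x,0\}$. Dots denote derivatives in time $t$. Primes denote derivatives in the time to go $s=t_f-t$, or in a rescaling of it.

## 2. Problem Definition

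This section specializes the problem of Malyuta and Açıkmeşe (2019) to a point mass. We omit the running state cost, since such a cost can cause chattering by itself (Zelikin and Borisov, 1994).

**Problem $\mathcal O$.**
$$
\begin{aligned}
\min_{u_i,\gamma_i,t_f}\ & c\,t_f+\zeta\int_0^{t_f}\textstyle\sum_{i=1}^M\|u_i\|\,dt\quad\text{s.t.}\\
&\ddot r=\textstyle\sum_i u_i+g,\quad r(0)=r_0,\quad \dot r(0)=v_0,\quad r(t_f)=\dot r(t_f)=0,\\
&\gamma_i\rho_1^i\le\|u_i\|\le\gamma_i\rho_2^i,\quad \gamma_i\in\{0,1\},\quad \textstyle\sum_i\gamma_i\le K,\\
&u_i\in\mathcal U_i,\quad r\in\mathcal X .
\end{aligned}
$$

Here $1\le K\le M$, $0<\rho_1^i<\rho_2^i$, $c\ge0$, $\zeta\in\{0,1\}$ and $c+\zeta>0$. Gravity $g$ points down and has magnitude $G>0$.

**Problem $\mathcal R$** is the relaxation in which $\gamma_i\in[0,1]$ and a slack $\sigma_i\ge\|u_i\|$ replaces $\|u_i\|$ in the cost and the norm bounds.

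Except in Theorem 3, $r\in\mathbb R^2$ and
$$
\mathcal X=\{r: r_2\ge0,\ |r_1|\le b+\chi r_2\},\qquad b,\chi\ge0,\quad b+\chi>0. \tag{1}
$$
This is a *glide slope cone* if $b=0$ and a *corridor* if $\chi=0$. The right and left *walls* have inward normals $(-1,\chi)$ and $(1,\chi)$.

Each pointing set $\mathcal U_i$ is one of two kinds:

- A *solid* set is $\{u:C_iu\le0\}$ with $C_i$ of full row rank, as assumed by Malyuta and Açıkmeşe (2019).
- A *ray* models a fixed-direction thruster, as in the example of Malyuta et al. (2019). We describe it by its full thrust vector $w_i$, with $\|w_i\|=\rho_2^i$.

Given $\beta\in\{0,\zeta\}$ and a vector $y$, define the *gains* and their best total:
$$
\Gamma_i(y)=\rho_2^i\max_{e\in\mathcal U_i,\ \|e\|=1}(y^{\mathsf T}e-\beta),\qquad h(y)=\max_{|I|\le K}\sum_{i\in I}\Gamma_i(y).
$$
For a ray, $\Gamma_i(y)=y^{\mathsf T}w_i-\beta\|w_i\|$. The ratios $\|u_i\|/\rho_2^i$ lie in $[0,1]$ and sum to at most $K$. Hence all inputs admissible in Problem $\mathcal R$ satisfy
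$$
\sum_i(y^{\mathsf T}u_i-\beta\sigma_i)\le\sum_i\Gamma_i(y)\,\|u_i\|/\rho_2^i\le h(y). \tag{2}
$$
If the maximizing set $I$ is unique, equality forces $u_i=0$ off $I$, and full thrust in the unique best direction on $I$. We then say that $y$ *selects* these inputs.

**Definition 2.** A feasible trajectory is *regular* if, for some $\beta\in\{0,\zeta\}$, its inputs are selected almost everywhere by a continuous *primer* $y(t)$ with finitely many affine pieces. The derivative $\dot y$ may jump only at a wall contact, by a positive multiple of that wall's inward normal.

The maximum principle yields a primer of this form when there are finitely many wall contacts and no ground contact before $t_f$ (Hartl et al., 1995). Selection is the added nondegeneracy requirement.

**Definition 3.** An instance is *certified* if Problems $\mathcal O$ and $\mathcal R$ have the same unique optimal final time and inputs, this solution is regular with $\beta=\zeta$, and Conditions 1–4 of Malyuta and Açıkmeşe (2019) hold along its primer.

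Their Condition 1, observability, always holds here. Conditions 2–4 hold if:

- no gain vanishes on an interval;
- two gains agree on an interval only when $K$ others exceed them;
- some input is always active.

In our examples $y^{\mathsf T}w_i>0$ during the flight, so our gains coincide with theirs.

## 3. Switching Bounds

This section states the results. The main ones are Theorems 1a and 1b.

**Theorem 1a.** *Fix $\zeta=1$, $c\ge0$, $G>0$ and any set (1). For $8\le K\le M/3$ there is a certified instance with at most $M$ inputs whose solution has at least $MK/216$ switches and at least $M/24$ wall contacts. The pointing sets can be all rays or all solid.*

**Theorem 1b.** *If $\mathcal X$ is a corridor and all pointing sets are rays, every regular trajectory has at most $16MK$ switches. If also $\zeta=0$, it has $O(MK^{1/3})$ switches.*

For the next result, take $M$ affine functions and times $t_0<\dots<t_k$ at each of which their values are distinct. Suppose that the index set of the $K$ largest values differs at consecutive times. Let $\kappa(M,K)$ be the largest possible $k$.

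**Theorem 2.** *Fix $c,\zeta,G$ and $1\le K<M$.*

1. *In a sufficiently wide corridor there is a certified instance, with all rays or all solid sets, whose solution has no wall contact and at least $\kappa(M,K)$ switches.*
2. *A regular trajectory without wall contacts has at most $\kappa(M,K)+M$ switches if all pointing sets are rays, and $O(M^{3/2})$ switches in general.*

**Theorem 3.** *In three dimensions, fix $G>0$ and any circular glide slope cone. There is a minimum-time instance with $M=4$ and $K=1$, with all rays or all solid sets, for which Problems $\mathcal O$ and $\mathcal R$ have the same unique optimal inputs. These inputs switch infinitely often.*

### 3.1 Discussion on $k$-sets

A *$K$-set* of a finite point set is a subset of size $K$ that a hyperplane strictly separates from the rest. Up to a constant factor, $\kappa(M,K)$ is the largest number of $K$-sets of $M$ points in the plane. This number is $O(MK^{1/3})$ (Dey, 1998). For $M\ge2K$ it is $\Omega(Me^{c_0\sqrt{\log K}})$ with an absolute constant $c_0>0$ (Tóth, 2001). By Theorem 2, counting contact-free switches for rays is therefore equivalent to the planar $k$-set problem.

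We also use the following known count. A set of $n$ points in convex and general position in $\mathbb R^3$ has exactly
$$
2K(n-K)-n+2 \tag{3}
$$
$K$-sets for $1\le K<n$. Indeed, it has $e_j=2(j+1)(n-j-2)$ oriented triangles with $j$ points on their positive side (Lee, 1982; Clarkson and Shor, 1989). The number of $K$-sets is $(e_{K-1}+e_{K-2})/2+2$ (Andrzejak et al., 1998).

## 4. Optimality Certificate

This section gives a sufficient condition for global optimality over all final times. It is the usual Lagrangian argument, with the primer continued past touchdown. Take $\beta=\zeta$, extend every trajectory by $r=0$ after its final time, and put
$$
\phi(y)=h(y)+y^{\mathsf T}g-c .
$$

**Lemma 1.** *Let $r^*$ be feasible for Problem $\mathcal O$ with final time $T$. Let $y$ be continuous on $[0,\infty)$ with finitely many affine pieces, and let $\dot y$ jump by $j_k$ at $t_k>0$. Suppose that:*

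1. *$j_k^{\mathsf T}(r-r^*(t_k))\ge0$ for all $r\in\mathcal X$ and all $k$;*
2. *$y(t)$ selects the inputs of $r^*$ almost everywhere on $[0,T]$;*
3. *$\phi(y(t))>0$ for $t<T$ and $\phi(y(t))<0$ for $t>T$.*

*Then $T$ and the inputs of $r^*$ are uniquely optimal for both problems.*

*Proof.* For any trajectory feasible in Problem $\mathcal R$, two integrations by parts give
$$
\int_0^{t_f}y^{\mathsf T}\ddot r\,dt=\dot y(0)^{\mathsf T}r_0-y(0)^{\mathsf T}v_0+\sum_kj_k^{\mathsf T}r(t_k)\ge C, \tag{4}
$$
where $C$ is the value for $r^*$. By (2) and (4), its cost is at least
$$
C-\int_0^{t_f}\phi(y)\,dt\ \ge\ C-\int_0^T\phi(y)\,dt .
$$
The right side is the cost of $r^*$. Equality requires $t_f=T$ and equality in (2) almost everywhere. ∎

The next lemma turns examples with rays into examples with solid sets.

**Lemma 2.** *Enlarge the ray of $w_i$ to the cone generated by $w_i$ and some vectors $f\perp w_i$. At any $y$ with $y^{\mathsf T}f\le0$ for these $f$, the value $h(y)$ is unchanged. If also $y^{\mathsf T}w_i>0$, the gain and best direction of input $i$ are unchanged.*

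*Proof.* Let $e=w_i/\|w_i\|$. Every $u$ in the cone satisfies $y^{\mathsf T}u\le(e^{\mathsf T}u)(y^{\mathsf T}e)$ and $0\le e^{\mathsf T}u\le\|u\|$. The last inequality is strict off the ray. ∎

## 5. Switching Bound Proofs

This section proves the planar results. We first treat flight without contacts, then construct the quadratic example, and finally prove the matching upper bound.

### 5.1 The Case of No Contacts

*Proof of Theorem 2, part 1.* Take functions $a_it+b_i$ that attain $\kappa(M,K)$. Rescale time so that the sample times lie in $(0,1)$, and perturb the slopes to be distinct. Add a common affine function so that $a_i<0<a_i+b_i$. Set
$$
w_i=\rho\,(a_i,b_i),\qquad y(t)=\Lambda\,(t,1).
$$
For large $\Lambda$, the gains are positive on $[0,1]$ and are ordered like the given functions at the sample times. They have distinct negative slopes. Choose $\rho>0$ so that $h(y(1))=\Lambda G+c$. Then $\phi(y(t))$ is positive for $t<1$ and negative for $t>1$.

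Integrate the selected inputs backward from rest at the origin at $T=1$. This defines $r_0$ and $v_0$. The total thrust has a negative horizontal component, so $\Lambda(\ddot r_2+G)\ge h(y)>\Lambda G$ for $t<1$. Hence $r_2>0$ before touchdown, and a wide corridor is never touched.

Lemma 1 now applies, and the instance is certified. For solid sets, use Lemma 2 with $f=(-b_i,a_i)$. ∎

*Proof of Theorem 2, part 2.* The primer is affine. For rays, so are the gains. Choose a time at which selection holds in each interval of constant active set. Perturb the gains to be distinct and nonzero at these times, keeping the active sets. Between consecutive samples, either the set of $K$ largest gains changes or some gain changes sign. This gives the bound $\kappa(M,K)+M$.

For general sets we adapt the potential argument of Gusfield (1979). Put $\psi=\|y\|-\beta$, which is convex in $t$. The positive part of each gain consists of $O(1)$ arcs. On each arc $\psi>0$, and the gain is either affine or a multiple of $\psi$.

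A positive affine function divided by $\psi$ is quasi-concave and analytic. After one more cut per arc, each ratio $\Gamma_i/\psi$ is therefore strictly falling, constant or strictly rising. Rank the $O(M)$ arcs in this order of classes. Within the first and last classes, rank them by the slope of $\Gamma_i$. An arc can overtake only an arc of lower rank, and only once.

Consider the sum of the ranks of the active arcs, which is always $O(M^2)$. At each time, consider the arcs that continue through it. Match as many as possible of those entering the active set with those leaving it. In each matched pair the entering arc overtakes the leaving one, so the pair raises the sum by its rank difference.

If $e$ arcs begin or end at that time, then $O(e)$ changes are unmatched, and they lower the sum by $O(eM)$. The rank differences of all matched pairs thus total $O(M^2)$. At most $O(M^{3/2})$ of these differences exceed $\sqrt M$, and only $O(M^{3/2})$ pairs of arcs have difference at most $\sqrt M$. Every switch involves a matched pair or an arc endpoint. ∎

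### 5.2 The Case of Isolated Contacts

In this construction, strong *drivers* swing the vehicle from wall to wall. Each contact reverses the lateral motion of the primer, and each reversal exchanges a constant fraction of $K$ weak *verniers*. A similar interplay of heavy and light vectors appears in Koltun's zonotope with a quadratic cross-section (see Rörig et al., 2009). Here the vectors must also produce exact tangential contacts and a globally optimal trajectory.

We work in the time to go $s$, with $\beta=1$. Let $Y\ge2$ be a constant to be fixed in Lemma 3. The *main engine* is
$$
w_0=(0,\rho_0),\qquad \rho_0=\frac{GY+c}{Y-1}>G .
$$

**Definition 4.** A *partial landing* consists of finitely many rays, including $w_0$, and a continuous piecewise affine $y$ on some $[0,s_0]$, such that:

- **(P1)** $y(s)=(0,Y+s)$ near $0$, and $y_1=0$ near $s_0$. Throughout, $y_1\le0$, $y_2<2Y$, $y_2'>0$ and $|y_1'|\le y_2'/(2Y)$.
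- **(P2)** Every ray except $w_0$ has a direction $(\pm\sin\theta,\cos\theta)$ with $Y<1/\cos\theta<2Y$.
- **(P3)** On the axis $y_1=0$, the gains are distinct affine functions of $y_2$. On each piece of $y$ not contained in this axis, at least $K$ gains are positive, and any two gains that coincide on the piece are exceeded by $K$ others.
- **(P4)** The trajectory generated by the selected inputs from $r(0)=r'(0)=0$ stays between the walls and has $r_1(s_0)=0$. For $s>0$ it touches a wall exactly at the kinks of $y$. There $y'$ jumps by a positive multiple of the inward normal.

By (P1) and (P2), every gain is strictly increasing in $s$. With (P3), selection holds at all but finitely many times, so (P4) is meaningful.

Two further facts follow. Since $h\ge\Gamma_0$,
$$
\phi(y)\ge(\rho_0-G)(y_2-Y)\ge0. \tag{5}
$$
Also, (P1) gives $|y_1|<1/2$, so each gain is at most $y_2$ times the vertical thrust of its input. Hence $y_2(r_2''+G)\ge h(y)\ge Gy_2$. Only $w_0$ is active near $s=0$, so $r_2>0$ for all $s>0$.

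Put $J=\lfloor K/4\rfloor\ge2$ and $N=2J-1$.

**Lemma 3.** *There is a $Y$, depending only on $K$ and $\chi$, with the following property. Every partial landing extends to one with at most $5K/2$ more inputs, at least $J^2$ more switches, and $N$ more wall contacts.*

*Proof.* **Step 1: a model.** Use a scaled time $\tau\in[0,\Sigma]$, where $\Sigma=2N+6/5$. Let $Z$ vanish on $[0,2]$ and on $[2N,\Sigma]$. In between, let it interpolate linearly the values $Z(2k)=0$ for odd $k$ and $Z(2k)=-1$ for even $k$. Then $|Z'|\le1/2$, and the jump of $Z'$ at $2k$ has sign $(-1)^k$ for $k=1,\dots,N$.

A *model input* is a pair $(p,d)$ with $p\ne0$ and $d>0$. It has lateral force $p$ and *model gain*
$$
|p|(\tau-d)+pZ(\tau), \tag{6}
$$
whose slope is at least $|p|/2$.

The drivers are indexed by $k=0,\dots,N$. Driver $k$ has $d_k=\tau_k+\operatorname{sgn}(p_k)Z(\tau_k)$, so that its model gain vanishes at $\tau_k$. The nominal values are
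$$
\begin{gathered}
p_0=2,\qquad p_k=4(-1)^k\quad(k\ge1),\\
\tau_0=2-\sqrt2,\qquad\tau_1=2-1/\sqrt2,\qquad\tau_k=2k-1\quad(k\ge2).
\end{gathered}
$$
The drivers generate the lateral motion $z(\tau)=\frac12\sum_kp_k(\tau-\tau_k)_+^2$. On $\mathcal I_k=[2k-\frac12,2k+\frac12]$, for $k=1,\dots,N$, integration gives
$$
z(\tau)=(-1)^{k-1}\big(1-(\tau-2k)^2\big).
$$
Off these intervals $|z|\le3/4$, and $z(\Sigma)<0$.

Regard $\pi=(p_k,\tau_k)_{k=1}^N$ as adjustable, with $d_k$ following its formula. The residual
$$
E^0(\pi)=\big(1+(-1)^kz(2k),\ (-1)^kz'(2k)\big)_{k=1}^N
$$
vanishes at the nominal $\pi$. Its Jacobian is block triangular, and the $k$-th diagonal block has determinant $p_k(2k-\tau_k)^2/2\ne0$.

For small $\delta>0$, add $K$ right verniers $(\delta,i/K)$ and $K$ left verniers $(-\delta,1+j/K)$, where $1\le i,j\le K$. All have positive model gain for $\tau>2$. The right verniers have model gain at least $\delta$ for $\tau\ge2$. There are $N+1+2K\le5K/2$ inputs in all.

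For $1\le k<N$ and $\tau\in(2k,2k+1)$, the drivers $0,\dots,k$ leave $L=K-k-1\ge2J+1$ places for the verniers. For $i\le L$, right vernier $i$ is among the best $L$ verniers exactly when it beats left vernier $L+1-i$. By (6), this means
$$
2Z(\tau)+1>(2i-L-1)/K .
$$
The left side sweeps $(0,1)$ or $(-1,0)$. Each of these intervals contains $\lfloor L/2\rfloor\ge J$ of the values on the right. Choose *sample times* in the intervals $(2k,2k+1)$, away from vernier ties, that witness these changes. They do not depend on $\delta$, and they witness at least $(N-1)J\ge J^2$ changes.

On each piece of $Z$, the model gains are nonzero and pairwise distinct affine functions. Indeed, on a flat piece, or for forces of equal sign, coincidence would require equal pairs $(|p|,d)$. On a sloped piece with forces of opposite sign, it would require magnitudes in the ratio $3$. Neither occurs for small $\delta$.

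Fix a closed ball $\mathcal B$ about the nominal $\pi$ which $E^0$ maps homeomorphically onto a neighbourhood of $0$. Take it so small that, throughout $\mathcal B$:

- the model gains stay distinct in the above sense, for all small $\delta$;
- no $\tau_k$ reaches a sample time or an interval $\mathcal I_j$;
- $(-1)^kz''\ge1$ and $(-1)^kz\le-1/2$ on $\mathcal I_k$;
- $|z|\le4/5$ off these intervals, and $z(\Sigma)<0$.

**Step 2: real inputs.** Given a partial landing, put
$$
Y_0=y_2(s_0),\qquad\omega=y_2'(s_0)/Y_0,\qquad\ell=b+\chi r_2(s_0)>0 .
$$
Let $W$ be continuous and piecewise affine, with $W=0$ on $[0,2]$ and slope jumps equal to the absolute values of those of $Z$. For small $\Delta>0$, extend the primer by
$$
y(s_0+\Delta\tau)=\big(\Delta\omega Z(\tau),\ \ Y_0(1+\Delta\omega\tau)+\chi\Delta\omega W(\tau)\big).
$$
There is no kink at $s_0$. At $\tau=2k$ the derivative jumps by a positive multiple of $((-1)^k,\chi)$.

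Realize each model input $(p,d)$ by the ray
$$
w=\ell\Delta^{-2}\,(p\sin\theta,\ |p|\cos\theta),\qquad1/\cos\theta=Y_0(1+\Delta\omega d),\qquad 0<\theta<\pi/2 .
$$
For small $\Delta$, (P1) and (P2) persist. The new gains are negative at $s_0$ and increasing in $s$, so the trajectory on $[0,s_0]$ is unchanged.

Scale all gains by $\Delta/(\ell\omega)$ and all accelerations by $\Delta^2/\ell$. Write $\hat r(\tau)=(r(s_0+\Delta\tau)-r(s_0))/\ell$. A new input has scaled thrust $(p\sin\theta,|p|\cos\theta)$ and scaled gain
$$
|p|\,\frac{\tau-d+\chi W(\tau)/Y_0}{1+\Delta\omega d}+pZ(\tau)\sin\theta .
$$
Let $\varepsilon>0$. Choose $Y$ large in terms of $\varepsilon,K,\chi$ only, and then $\Delta$ small in terms of the partial landing. The following then hold uniformly on $\mathcal B\times[0,\Sigma]$:

- each new input has scaled gain within $\varepsilon$ of (6), and scaled thrust within $\varepsilon$ of $(p,0)$;
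- the old scaled gains, the sum of the norms of the old scaled thrusts, scaled gravity and $\hat r'(0)$ all have magnitude below $\varepsilon$.

It remains to choose $\delta$ and $\varepsilon$ in terms of $K$ and $\chi$ alone.

**Step 3: selection.** Take $\delta$ small, and $\varepsilon$ small given $\delta$. On each new piece, the new gains are then distinct from each other and from the old gains. Distinctness on a flat piece implies distinctness on the whole axis. On a sloped piece, the $K$ right verniers have positive gains that exceed all old gains. On an old sloped piece, the new gains are negative and so are exceeded by $K$ others. Thus (P3) persists for every $\pi\in\mathcal B$.

It follows that $\hat r$ is well defined. It also depends continuously on $\pi$ in the $C^1$ norm. Indeed, at each time where selection holds, the active set is locally constant in $\pi$, so dominated convergence applies.

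At a sample time, the drivers with $\tau_k<\tau$ beat all verniers. The verniers have positive gains and beat every other input. The real active sets are therefore those of Step 1, and there are at least $J^2$ new switches.

**Step 4: exact contacts.** At any fixed positive distance from the times $\tau_k$, the drivers' model gains are bounded away from zero. The scaled gains of all other inputs are $O(\delta+\varepsilon)$. There are only $N+1\le K$ drivers. So for small $\delta$ and $\varepsilon$, the active drivers there are exactly those with $\tau_k<\tau$, and $\hat r''=(z'',0)+O(\delta+\varepsilon)$. Near the times $\tau_k$, $\hat r''$ stays bounded.

Consequently, as $\delta,\varepsilon\to0$, we have $\hat r\to(z,0)$ in $C^1$, and $\hat r''\to(z'',0)$ uniformly on each $\mathcal I_k$. The convergence is uniform in $\pi$ and in the partial landing.

Since $r_1(s_0)=0$, the scaled slack at the wall with normal $((-1)^k,\chi)$ is
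$$
D_k=1+(-1)^k\hat r_1+\chi\hat r_2 .
$$
The map $E(\pi)=(D_k(2k),D_k'(2k))_{k=1}^N$ is continuous and uniformly close to $E^0$. Hence $x\mapsto x-E((E^0)^{-1}(x))$ sends a fixed small closed ball about $0$ into itself. By Brouwer's theorem, $E(\pi)=0$ for some $\pi\in\mathcal B$.

For this $\pi$, we have $D_k(2k)=D_k'(2k)=0$ and $D_k''>0$ on $\mathcal I_k$. So $D_k>0$ on $\mathcal I_k\setminus\{2k\}$. The bounds on $z$ keep the opposite slack positive on $\mathcal I_k$, and both slacks positive elsewhere. The trajectory thus touches the walls exactly at the $N$ new kinks, on the correct sides.

Finally, $\hat r_1(2N)>0>\hat r_1(\Sigma)$. End the extension at a zero of $\hat r_1$ in $(2N,\Sigma)$. This gives (P4). ∎

*Proof of Theorem 1a.* The main engine alone, with $y=(0,Y+s)$ on $[0,1]$, is a partial landing. Apply Lemma 3 to it $\lfloor M/(3K)\rfloor$ times. This uses at most $M$ inputs. We have
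$$
\lfloor M/(3K)\rfloor\ge M/(6K),\qquad J\ge K/6,\qquad N\ge K/4 ,
$$
so there are at least $MK/216$ switches and $M/24$ contacts.

Let $T$ be the final value of $s_0$, put $t=T-s$, and take the state at $t=0$ as the initial state. Time reversal preserves the jumps of the primer's derivative.

Continue the primer as $(0,Y+s)$ for $-1\le s\le0$, and hold it constant for $s\le-1$. The extra jump of $\dot y$ is $(0,1)$. It satisfies hypothesis 1 of Lemma 1 because $r_2\ge0$ on $\mathcal X$.

For $s<0$, (P2) shows that $h=\Gamma_0$, so $\phi=(\rho_0-G)(y_2-Y)<0$. For $s>0$, (5) gives $\phi>0$. Lemma 1 therefore applies. The gains are strictly monotone, (P3) holds and $h>0$, so the instance is certified.

For solid sets, use Lemma 2 with $f=(1,0)$ for $w_0$, and $f=(\pm\cos\theta,-\sin\theta)$ for the direction $(\pm\sin\theta,\cos\theta)$. The inequality $y^{\mathsf T}f\le0$ follows from $-1/2<y_1\le0$, $y_2\ge1$ and $\cos\theta<1/2$. ∎

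### 5.3 The Matching Upper Bound

We now bound the switches in a corridor without counting contacts. Let all pointing sets be rays, and write $\Phi_I=\sum_{i\in I}\Gamma_i$. The maximal regions on which $h=\max_{|I|\le K}\Phi_I$ is affine are closed convex polygons, which we call *cells*. Let $F$ be their number.

**Lemma 4.** *$F\le2MK$. If $\beta=0$, then $F=O(MK^{1/3})$.*

*Proof.* Take the $M$ points $(w_i,\|w_i\|)\in\mathbb R^3$ together with $K$ copies of the origin. Then $h(y)$ is the largest sum of the functional $(y,-\beta)$ over $K$ of these points. Choose a nonzero $y$ in the interior of each cell.

The points can be moved arbitrarily little into convex and general position. To do so, separate their first two coordinates, lift them to the strictly convex graph of $\sqrt{\|w\|^2+\epsilon^2}$, and perturb once more. We may assume that each chosen functional then takes distinct values on the points, and so defines a $K$-set.

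For a small perturbation, this $K$-set also maximizes the unperturbed sum. Its affine function therefore equals $h$ on the whole cell. Distinct cells thus give distinct $K$-sets, and (3) with $n=M+K$ gives $F\le2MK$.

If $\beta=0$, the same argument applies to the planar points $w_i$ and the copies of the origin, with Dey's bound in place of (3). ∎

**Lemma 5.** *In a corridor, a regular trajectory switches directly between two given active sets at most twice.*

*Proof.* Let the sets be $I$ and $I'$, with horizontal accelerations $a\ge a'$. The wall normals are horizontal, so $y_2$ is affine in $t$. Hence
$$
f(t)=(\Phi_I-\Phi_{I'})(y(t))=(a-a')y_1(t)+\text{an affine function of }t .
$$
This function changes sign at each switch between $I$ and $I'$. If $a=a'$, there is at most one such switch.

Suppose that $a>a'$ and that there are three, at $t_1<t_2<t_3$. Then $f$ vanishes at $t_1$ and $t_3$ and takes both signs in between. Let $t_+$ be the first time at which it attains its maximum on $[t_1,t_3]$.

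The slope of $y_1$ drops at $t_+$, so the vehicle touches the right wall there. Let $I_+$ be the active set just after $t_+$, with horizontal acceleration $a_+$. Since $r_1$ has a maximum at $t_+$, we have $a_+\le0$.

Let $\bar y$ be the linear interpolation of $y(t_1)$ and $y(t_3)$ at time $t_+$. Cells are convex, so both $I$ and $I'$ are maximizing at $\bar y$. Since $y_2$ is affine and $f(t_+)>0$, we have $y(t_+)=\bar y+(d,0)$ with $d>0$. The function $\Phi_{I_+}-\Phi_I$ is nonpositive at $\bar y$ and nonnegative at $y(t_+)$. Hence $a\le a_+\le0$.

The same argument at the minimum of $f$ and the left wall gives $a'\ge0$. This contradicts $a>a'$. ∎

*Proof of Theorem 1b.* At each switch, the primer passes from the interior of one cell to the interior of another. By Euler's formula, the cells have at most $3F$ edges and $2F$ vertices.

If $y_2$ is not constant, the primer visits each vertex at most once. By Lemma 5, at most two switches occur in the relative interior of each edge. There are thus at most $8F$ switches.

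If $y_2$ is constant, the primer moves on one line. Fewer than $F$ pairs of cells are consecutive along this line, so there are at most $2F$ switches. Lemma 4 completes the proof. ∎

## 6. Three-dimensional Example

This section proves Theorem 3 with a trajectory that spirals down the glide slope cone. Self-similar solutions are a standard device in the study of chattering (Zelikin and Borisov, 1994), including chattering against a third-order state constraint (Robbins, 1980). Here the constraint has order two and there is no running state cost.

*Proof of Theorem 3.* Identify the horizontal plane with $\mathbb C$, so that $\mathcal X=\{(z,r_3):|z|\le\chi r_3\}$ with $\chi>0$. Take the four rays $w_k=(\mathrm i^k,G+q)$, with $k$ modulo $4$ and $q>0$ fixed below.

**The trajectory.** Fire $w_k$ for $s\in(4^k,4^{k+1})$, $k\in\mathbb Z$, with the vehicle at rest at the origin at $s=0$. Then $r_3=qs^2/2$, and $\xi(s)=2z(s)/s^2$ satisfies $\xi(4s)=\mathrm i\,\xi(s)$. Summing geometric series gives, for $s\in[1,4]$ and $x=4/s$,
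$$
\xi=1-2x\,\frac{5+3\mathrm i}{17}+x^2\,\frac{17+15\mathrm i}{257}.
$$
To three decimals, $|\xi|^2$ equals $0.315,\ 0.313,\ 0.332,\ 0.315$ at $x=1,\ 3,\ 7/2,\ 4$. A quartic with positive leading coefficient has at most one local maximum. So $|\xi|$ has a unique maximizer $s_*$ on $[1,4]$, and $1<s_*<4/3$.

Set $q=|\xi(s_*)|/\chi$. The trajectory lies in $\mathcal X$, and for $s>0$ it touches the boundary exactly at the times $4^ks_*$.

For $x\in[3,4]$, $\operatorname{Re}\xi$ is convex in $x$ and negative at both ends. Also $\operatorname{Re}\xi-\operatorname{Im}\xi=1-4x/17+2x^2/257>0$. Hence $\nu=-\xi(s_*)/|\xi(s_*)|$ has argument in $(45^\circ,90^\circ)$.

**The primer.** For $\mu>1$ and $Y>0$, put
$$
y(s)=(0,Y)+\sum_{k\in\mathbb Z}\mu^k\,(\mathrm i^k\nu,\chi)\,(s-4^ks_*)_+ .
$$
The jumps of $y'$ are inward normals at the contacts, and they are summable near $s=0$. The horizontal part $\eta$ satisfies $\eta(4s)=4\mu\mathrm i\,\eta(s)$, and
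$$
\frac{\eta(1)}{\nu}=-\frac{1+\mathrm i\mu}{1+\mu^2}+s_*\frac{1+4\mathrm i\mu}{1+16\mu^2}.
$$
Since $s_*<4/3$, the right side lies in the open third quadrant for all $\mu\ge1$. Its argument is below $-135^\circ$ at $\mu=1$ and tends to $-90^\circ$ as $\mu\to\infty$. We can therefore choose $\mu>1$ with $\arg\eta(1)=-45^\circ$.

Between consecutive contacts, $\eta$ is affine and turns through $90^\circ$, so its argument is strictly increasing. On $(4^k,4^{k+1})$ it thus lies strictly within $45^\circ$ of $\mathrm i^k$. With $\beta=0$, the primer selects $w_k$ there. Calling the trajectory $r^*$, we also have $y^{\mathsf T}\ddot r^*>0$.

**Optimality.** Start at $s=1$ and put $t=1-s$. Consider a trajectory feasible in Problem $\mathcal R$ with $t_f\le1$, extended by rest. As in (4),
$$
\int_0^1y^{\mathsf T}\ddot r\,dt\ge\int_0^1y^{\mathsf T}\ddot r^*\,dt .
$$
By (2), $y^{\mathsf T}\ddot r\le y^{\mathsf T}\ddot r^*$ before $t_f$. After $t_f$, $y^{\mathsf T}\ddot r=0<y^{\mathsf T}\ddot r^*$. Hence $t_f=1$ and the inputs are the selected ones.

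For solid sets, choose two independent vectors $f\perp w_k$ with negative vertical components. For large $Y$, Lemma 2 applies throughout the flight. ∎

The contacts accumulate at $t_f$, so this solution is not regular in the sense of Definition 2. With rays, no single input can complete a final approach, so every landing in Problem $\mathcal O$ chatters. The content of the theorem is that Problem $\mathcal R$, which may throttle and mix inputs, chatters too. The proof is unchanged if we add a vertical ray of strength at most $G+q$, although such an input can permit a final approach without switching.

## 7. Future Work

We have not proved an $O(MK)$ upper bound for the planar glide slope cone, or for solid pointing sets with contacts. The instances of Theorem 1a use thrust magnitudes of very different sizes. It is open here whether quadratic growth persists when their ratios are bounded. It would also be useful to know whether the chattering of Section 6 can occur on an open set of initial states.

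## 8. Conclusion

The bang-bang theorem for semi-continuous inputs cannot be strengthened to a constant number of switches per input. For $8\le K\le M/3$, a planar minimum-fuel landing that meets the conditions for lossless convexification can require $\Omega(MK)$ switches. This order is sharp for regular landings with fixed-direction thrusters in a corridor. In three dimensions with a glide slope cone, no bound in terms of $M$ and $K$ exists for lossless minimum-time landings.
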